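# Separation ranges for twin primality from pairs of modular-inverse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weissblat proved that a mean-pooled Siamese Graph Isomorphism Network (SiameseGIN) with equal negative coefficients separates twin-prime pairs from all other pairs on $[N_1,N_2]$, provided that $N_1>16$ and $N_2<N_1^2/16-2$. This work strengthens that theorem and studies how far it can be extended. We allow arbitrary negative coefficients and obtain the range $N_2\le N_1^2/4$ for equal coefficients and $N_2\le 4N_1^2/9$ for coefficients in the ratio $1:2$. Both constants are optimal under the Bateman–Horn conjecture. Unconditionally, no linear classifier reaches $N_1^{16/5+\varepsilon}$ from a large twin prime $N_1$. We then remove the range condition without changing the graph encoder. The pair embedding determines twin primality for every integer, and an explicit classifier with $6\lceil\log_2N\rceil$ ReLU units separates the whole of $[2,N]$. This size has the optimal order under the Hardy–Littlewood conjecture. Unconditionally, a bounded size suffices for all $N$ if and only if there are finitely many twin primes.

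**Keywords:** twin primes; modular-inverse graphs; SiameseGIN; linear separation; ReLU networks; linear sieve; Pell equation.

2020 Mathematics Subject Classification. Primary: 68T07; Secondary: 11A41, 11N36, 11N64.

# 1 Introduction

Hardy and Littlewood [1] predicted that the number $\pi_2(N)$ of primes $p\le N$ with $p+2$ prime is asymptotic to a positive multiple of $N/(\log N)^2$. Even the unboundedness of $\pi_2$ is open. Chen [2] proved that $p+2$ infinitely often has at most two prime factors. Friedlander and Iwaniec [3, Ch. 25] showed that these factors can be taken larger than $p^{3/11}$.

Weissblat [4] treated the recognition of twin primes as a graph-learning problem. The integers $n$ and $n+2$ are encoded as modular-inverse graphs, embedded by a shared Graph Isomorphism Network (GIN) [5] with mean pooling, and passed to a linear classifier. The main result, [4, Theorem 2], shows that the score has the form
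$$S(n)=\alpha\rho(n)+\beta\rho(n+2)+\gamma,\qquad \rho(n)=1-\varphi(n)/n,$$
and that AUC $=1$ on $[N_1,N_2]$ if
$$\alpha=\beta<0,\qquad N_1>16,\qquad N_2<N_1^2/16-2.$$
That paper proposes separation beyond these ranges as a further problem. We know of no subsequent improvement.

Our arguments use several earlier ideas. The limit for linear classifiers combines Iwaniec's linear sieve [6] with a convolution estimate of Pascadi [7]. Yang [8] has already used that estimate to reach level $5/8$ with well-factorable weights for other convolutions, and Rakhmonov [9] has sifted shifted products of two primes in Goldbach's problem. The $3/11$ theorem does not serve our purpose, because the pairs it produces might all be twin primes. The exact classifier rests on a theorem of Størmer [10] and on the folding construction familiar from Montúfar et al. [11] and Telgarsky [12]. The lower bound for its size uses a variant of the approximation theorems of Erdős and Schinzel [13] and of Alkan, Ford and Zaharescu [14].

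This work makes three contributions. First, we remove the conditions $\alpha=\beta$ and $N_1>16$ and enlarge the range, by a factor of $4$ for the same model and by $64/9$ for the best coefficients (Theorem 1). Second, we prove converse results for linear classifiers (Theorem 2). Third, we show that a small ReLU classifier on the same embeddings separates any prescribed finite range, and we bound its necessary size from below (Theorems 3 and 4).

# 2 Theoretical Analysis

We first reduce the model to a function of two real variables. We then prove four arithmetic lemmas and apply them to linear classifiers and to ReLU classifiers.

## 2.1 Definitions

For $n\ge2$, the modular-inverse graph $G_n$ has vertex set $\{0,\dots,n-1\}$. Vertices $u$ and $v$ are adjacent when $uv\equiv1\pmod n$, and loops are allowed. The proportion of isolated vertices is
$$\rho(n)=1-\frac{\varphi(n)}n=1-\prod_{p\mid n}\Big(1-\frac1p\Big).$$
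Hence, for every prime $p\mid n$,
$$\frac1p\le\rho(n)\le\sum_{q\mid n,\ q\text{ prime}}\frac1q, \tag{1}$$
with equality on the left exactly when $n$ is a power of $p$.

An integer $n\ge2$ is a *positive instance* if $n$ and $n+2$ are prime, and a *negative instance* otherwise. We write
$$R(n)=(\rho(n),\rho(n+2)),\qquad D(n)=\rho(n)+\rho(n+2).$$
A score $S$ *separates* an interval if $S(p)>S(n)$ for every positive instance $p$ and every negative instance $n$ in it. When both classes occur, this is the statement AUC $=1$.

A *ReLU classifier with $k$ units* computes $t_1,\dots,t_k$ in order. Each $t_j$ is the positive part of an affine function of the input and of $t_1,\dots,t_{j-1}$. The output is an affine function of the input and of all the $t_j$. The case $k=0$ is the linear classifier. An absolute value costs two units.

## 2.2 Structural Characterization

The following lemma is due to Weissblat [4, Lemma 4].

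**Lemma 1** (GIN Representation). For a GIN with constant initial features and mean pooling, there are vectors $z_I,z_N$, independent of $n$, such that the embedding of $G_n$ is
$$z(G_n)=\rho(n)z_I+(1-\rho(n))z_N.$$

**Proof.** An isolated vertex receives no message. Every other vertex receives exactly one message, from its inverse, which is also non-isolated. By induction on the layers, all isolated vertices share one embedding and all other vertices share another. Averaging gives the formula. ∎

We assume $z_I\ne z_N$, since otherwise every score is constant. The pair embedding $[z(G_n)\,\|\,z(G_{n+2})]$ and the point $R(n)$ are then affine functions of each other. A classifier of the pair embedding can therefore be written as $S(n)=H(R(n))$, with the same number of ReLU units, and conversely. In particular, linear classifiers give exactly the scores
$$S(n)=\alpha\rho(n)+\beta\rho(n+2)+\gamma. \tag{2}$$

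## 2.3 Mathematical Separation of Positive and Negative Instances

Lemmas 2 and 3 keep negative instances away from positive ones. Lemmas 4 and 5 construct negative instances that are hard to reject.

**Lemma 2** (Weighted Lower Bound). Every negative instance $n\ne9$ satisfies
$$\rho(n)+2\rho(n+2)\ge\frac2{\sqrt n}.$$

**Lemma 3** (Identification of Twin-Prime Pairs). Let $m,n\ge2$ be integers. Then $R(n)=\big(\frac1m,\frac1{m+2}\big)$ if and only if $n=m$ and $n$ is a positive instance.

**Lemma 4** (Negative Instances Near the Origin). Fix $1/4<\theta<5/16$. For every sufficiently large $X$, there is a negative instance $n\in(X,4X]$ with
$$\max\{\rho(n),\rho(n+2)\}\le3X^{-\theta}.$$

**Lemma 5** (Approximation by Negative Instances). There is an absolute constant $C\ge1$ with the following property. If $\delta>0$ and $x,y\in[\delta,1/3]$, then some negative instance $n\in[\delta^{-1},\delta^{-C}]$ satisfies
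$$|\rho(n)-x|\le\delta,\qquad|\rho(n+2)-y|\le\delta.$$

**Proof of Lemma 2.** If $n$ is even, the left side is at least $3/2>2/\sqrt n$. Suppose that $n$ is odd.

**Case 1** ($n+2$ is composite). Here $n\ge7$, and (1) gives $\rho(n)\ge1/n$ and $\rho(n+2)\ge1/\sqrt{n+2}$. The claim follows from
$$\frac2{\sqrt n}-\frac2{\sqrt{n+2}}\le\frac2{n^{3/2}}\le\frac1n.$$

**Case 2** ($n$ has distinct prime factors $p,q$). Since $2s-s^2$ increases on $[0,1]$,
$$\rho(n)\ge\frac1p+\frac1q-\frac1{pq}\ge\frac2{\sqrt{pq}}-\frac1{pq}\ge\frac2{\sqrt n}-\frac1n.$$
Adding $2\rho(n+2)\ge2/(n+2)\ge1/n$ proves the claim.

**Case 3** ($n=p^i$ with $i\ge2$, and $n+2$ is prime). If $p\ne3$, then $3\mid p^2+2$. Thus $i=2$ forces $n=9$, which is excluded. If $i\ge3$ and $n\ne27$, then $p^{i-2}\ge4$, so $\rho(n)=1/p\ge2/\sqrt n$. For $n=27$, the left side is $1/3+2/29>2/5>2/\sqrt{27}$. ∎

**Proof of Lemma 3.** The "if" direction is immediate. Conversely, suppose that $R(n)=(1/m,1/(m+2))$. Then $n=m(n-\varphi(n))$, so every prime $p\mid m$ divides $n$. By (1),
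$$\frac1m=\rho(n)\ge\frac1p\ge\frac1m.$$
Hence $m$ is prime and $n=m^i$ for some $i\ge1$. In the same way, $m+2$ is prime and $n+2=(m+2)^j$.

Put $t=m+1$, an even integer with $t\ge4$. Then
$$(t+1)^j-(t-1)^i=2.$$
Reduction modulo $t$ shows that $i$ is odd. Reduction modulo $t^2$ then gives $t\mid j-i$, so $j$ is odd. Consequently,
$$(n+1)^2-(t^2-1)v^2=1,\qquad v=m^{(i-1)/2}(m+2)^{(j-1)/2}.$$

Størmer's theorem [10] states the following. If $\Delta$ is a positive nonsquare and $(u,v)$ is a positive solution of $u^2-\Delta v^2=1$ in which every prime factor of $v$ divides $\Delta$, then $(u,v)$ is the least positive solution. It applies with $\Delta=t^2-1=m(m+2)$, for which the least solution is $(t,1)$. Therefore $n+1=t$, that is, $n=m$. ∎

**Proof of Lemma 4.** We state the two results that are needed and then apply them.

*The linear sieve* ([6]; see also [3, Ch. 12]). A sequence is well-factorable of level $Q$ if, whenever $Q=Q_1Q_2$ with $Q_1,Q_2\ge1$, it is a Dirichlet convolution $\xi_1*\xi_2$ with $|\xi_i|\le1$ and $\xi_i$ supported on $[1,Q_i]$. Let $\mathcal A$ be a set of $Y$ odd integers. For odd $d$, put
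$$r(d)=\#\{m\in\mathcal A:d\mid m\}-Y/\varphi(d).$$
Let $P$ be the product of the odd primes below $Z$, and fix $2<s\le4$. For large $Z$, the number of elements of $\mathcal A$ coprime to $P$ is at least
$$c_s\frac{Y}{\log Z}-\sum_{i\le J}\Big|\sum_{d\mid P}\lambda_i(d)r(d)\Big|. \tag{3}$$
Here $c_s>0$ and $J$ depend only on $s$, and each $\lambda_i$ is well-factorable of level $Z^s$. This is the case of density $1/(p-1)$. The constant $c_s$ is positive because the lower-bound function of the linear sieve is positive for $s>2$.

*Pascadi's estimate* ([7, Proposition 4.4], also stated in [8, Lemma 3.2]). Let $\eta,A>0$, $UV=X$, $U>X^\eta$, and
$$Q_1\le UX^{-\eta},\qquad U^2Q_2\le X^{1-15\eta},\qquad U^2Q_2^5\le X^{2-40\eta}.$$
Let $|\xi_i|\le1$, with $\xi_i$ supported on odd integers up to $Q_i$. Then, with $p$ and $q$ running over primes,
$$\sum_{d_1,d_2}\xi_1(d_1)\xi_2(d_2)\sum_{\substack{U<p\le2U\\V<q\le2V}}\Big(\mathbf 1_{pq\equiv-2\ (d_1d_2)}-\frac{\mathbf 1_{(pq,d_1d_2)=1}}{\varphi(d_1d_2)}\Big)\ll_{\eta,A}\frac X{(\log X)^A}. \tag{4}$$
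We have taken the third modulus in that proposition to be $1$ and summed over $O(\log^2X)$ dyadic ranges. The primes in $(U,2U]$ satisfy its two hypotheses on the first sequence: the Siegel–Walfisz condition and the absence of small prime factors.

*Application.* Choose $\eta>0$ so small that $s=(5/8-16\eta)/\theta>2$, and note that $s<5/2$. Set
$$U=X^{3/8},\quad V=X^{5/8},\quad Z=X^\theta,\quad Q_1=X^{3/8-\eta},\quad Q_2=X^{1/4-15\eta}.$$
The conditions for (4) hold, and $Q_1Q_2=Z^s$. Take
$$\mathcal A=\{pq+2:\ U<p\le2U,\ V<q\le2V,\ p,q\text{ prime}\}.$$
For large $X$ these elements are distinct, and $Y\asymp X/(\log X)^2$. The main term of (3) is therefore $\gg X/(\log X)^3$.

Write $\lambda_i=\xi_1*\xi_2$ with levels $Q_1,Q_2$. Detecting $(d_1,d_2)=1$ by Möbius inversion gives
$$\sum_{d\mid P}\lambda_i(d)r(d)=\sum_e\mu(e)\sum_{\substack{d_1\mid P,\ d_2\mid P\\e\mid d_1,\ e\mid d_2}}\xi_1(d_1)\xi_2(d_2)r(d_1d_2).$$
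Since $p,q>Z$, we always have $(pq,d_1d_2)=1$. For each fixed $e$, the inner sum is thus of the form (4). Taking $A=13$ shows that the terms with $e\le(\log X)^8$ contribute $O(X/(\log X)^5)$.

For the other terms we use the trivial bound $|r(d)|\ll X(\log X)/d$, valid for $d\le X$. Their total is
$$\ll X(\log X)^3\sum_{e>(\log X)^8}e^{-2}\ll\frac X{(\log X)^5}.$$

Hence (3) is positive for large $X$. There is therefore a product $n=pq\in(X,4X]$ such that $n+2$ has no prime factor below $X^\theta$. This $n$ is composite, so it is a negative instance. Since $\theta>1/4$, the integer $n+2$ has at most three prime factors. By (1), $\rho(n+2)\le3X^{-\theta}$ and $\rho(n)\le2X^{-3/8}$. ∎

**Proof of Lemma 5.** The method, a greedy choice of prime factors followed by a sieve, is of the kind used in [13, 14]. We include the proof because we need to locate $n$ for every $\delta$. It suffices to treat $\delta$ below an absolute constant, since the remaining values follow by enlarging $C$.

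**Part 1** (Choice of prime factors). Put $\ell(p)=-\log(1-1/p)$, so that $1/p\le\ell(p)\le2/p$. Distribute the primes above a large absolute constant alternately into two classes. The sum of $\ell(p)$ diverges over each class. By Ingham's theorem [15], the gap following a prime $p$ is $O(p^{2/3})$. Consecutive members $p'<p$ of a class thus satisfy $\ell(p')-\ell(p)\ll p^{-4/3}$. We may therefore assume that $\ell\le1/4$ on both classes and that
$$\ell(p')-\ell(p)\le\ell(p)^{5/4}. \tag{5}$$

Fix one class and a target $\tau\in[0,1]$. Select the longest initial segment of the class whose $\ell$-sum is at most $\tau$. The product of these primes is $O(1)$. The remainder $r_0$ is smaller than the value of $\ell$ at the first unused prime, so $r_0<1/4$.

As long as $r_j>\delta/2$, select the least $p_j$ in the class with $\ell(p_j)\le r_j$, and put $r_{j+1}=r_j-\ell(p_j)$. This prime lies beyond the first unused prime, and its predecessor $p'$ in the class has $\ell(p')>r_j$. By (5),
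$$r_{j+1}<\ell(p_j)^{5/4}\le r_j^{5/4},\qquad r_j<2\ell(p_j)\le4/p_j.$$
The first inequality shows that the selected primes increase and that the process stops. The second gives $p_j\le r_j^{-2}$.

If $p_J$ is the last selected prime, then $\log(1/r_j)\le(4/5)^{J-j}\log(2/\delta)$ for $j\le J$. Hence $\prod_jp_j\le(2/\delta)^{10}$.

Apply this procedure with $\tau=-\log(1-x)$ in the first class and $\tau=-\log(1-y)$ in the second. The map $u\mapsto1-e^{-u}$ is $1$-Lipschitz for $u\ge0$. We obtain odd coprime integers $A_1,A_2\ll\delta^{-10}$ with
$$|\rho(A_1)-x|\le\delta/2,\qquad|\rho(A_2)-y|\le\delta/2.$$
Since $x\ge\delta$, we have $A_1>1$.

**Part 2** (Removal of other small primes). We use the following consequence of the fundamental lemma of sieve theory [3, Ch. 6]. There is an absolute $C_1\ge1$ such that, for large $Z$, some integer in $(Z^{C_1},2Z^{C_1}]$ survives the removal of at most one class modulo $2$ and at most two classes modulo each odd prime below $Z$.

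Choose $0\le n_0<A_1A_2$ with $A_1\mid n_0$ and $A_2\mid n_0+2$. Put $Z=\delta^{-2}$ and $n=n_0+A_1A_2m$. There is then an $m\in(Z^{C_1},2Z^{C_1}]$ for which every prime factor of $n(n+2)$ below $Z$ divides $A_1A_2$. We have $\delta^{-1}\le n\le\delta^{-C}$ for an absolute $C$.

No prime factor of $A_2$ divides $n$. Thus the prime factors of $n$ are those of $A_1$, together with $O(1)$ primes that are at least $Z$. It follows that $|\rho(n)-\rho(A_1)|\ll\delta^2$. Likewise, $|\rho(n+2)-\rho(A_2)|\ll\delta^2$. Both errors are at most $\delta/2$ for small $\delta$. Finally, $n$ is a proper multiple of $A_1>1$, so it is a negative instance. ∎

## 2.4 Linear Classifier - Extended Separation Range

For a score (2) with $\alpha,\beta<0$, define
$$a=\frac\alpha{\alpha+\beta},\qquad b=\frac\beta{\alpha+\beta},\qquad\kappa=\min\{2a,b\}.$$
Since $a+b=1$, we have $\kappa\le2/3$, with equality exactly when $\beta=2\alpha$. The score is a strictly decreasing affine function of
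$$W(n)=a\rho(n)+b\rho(n+2).$$

**Theorem 1.** Let $\alpha,\beta<0$. Then $S(p)>S(n)$ for every positive instance $p$ and every negative instance $n\le\kappa^2p^2$. In particular, $S$ separates $[N_1,N_2]$ whenever
$$N_2\le\kappa^2N_1^2.$$
This condition is $N_2\le N_1^2/4$ for $\alpha=\beta$, and $N_2\le4N_1^2/9$ for $\beta=2\alpha$.

The case $\alpha=\beta$ already implies the separation statement of [4, Theorem 2].

**Proof of Theorem 1.** If $n\ne9$, Lemma 2 gives
$$W(n)\ge\frac\kappa2\big(\rho(n)+2\rho(n+2)\big)\ge\frac\kappa{\sqrt n}\ge\frac1p>\frac ap+\frac b{p+2}=W(p).$$

Now let $n=9$, so that $W(n)=a/3+b/11$. Since $p\ge3/\kappa\ge9/2$, either $p=5$ or $p\ge11$. If $p\ge11$, then $W(p)\le a/11+b/13<W(9)$. If $p=5$, then $\kappa\ge3/5$, so $a\ge3/10$ and $b\le7/10$. Hence
$$W(9)-W(5)=\frac{2a}{15}-\frac{4b}{77}\ge\frac1{25}-\frac2{55}>0.\qquad∎$$

## 2.5 Linear Classifier - Limits of Separation

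Write
$$S^*(N)=\frac\alpha N+\frac\beta{N+2}+\gamma,$$
which is the score of $N$ when $N$ is a positive instance. Stating the converse in terms of $S^*$ keeps it meaningful whether or not twin primes are infinite in number.

The conditional part uses the following hypothesis.

**Hypothesis BH.** For every $\eta>0$ and all large $X$, the interval $[X,(1+\eta)X]$ contains a prime $q$ with $q^2-2$ prime, and a prime $r$ with $r+2$ and $r^2+2r+2$ prime.

This follows from the Bateman–Horn conjecture [16]. The polynomials are irreducible, and the values $q=1$ and $r=-1$ show that neither product has a fixed prime divisor.

**Theorem 2.** Let $\varepsilon>0$.

1. For all $N\ge N_0(\varepsilon)$ and all real $\alpha,\beta,\gamma$, some negative instance $n\in(N,N^{16/5+\varepsilon}]$ satisfies $S(n)\ge S^*(N)$. Thus no linear classifier separates $[p,p^{16/5+\varepsilon}]$ when $p$ is a sufficiently large positive instance.
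2. Under Hypothesis BH, the upper end can be lowered to $(1+\varepsilon)4N^2/9$. For $\alpha,\beta<0$, it can be lowered to $(1+\varepsilon)\kappa^2N^2$, with $N_0$ depending also on $\kappa$.
3. Unconditionally, the constants $1/4$ and $4/9$ in Theorem 1 cannot be replaced by $0.254$ and $0.452$, respectively.

**Proof of Theorem 2.** We first dispose of coefficients that are not both negative. In each case the prime number theorem in progressions, or a parity choice, supplies a negative instance $n\in(N,2N]$ with $S(n)\ge S^*(N)$.

- If $\alpha,\beta\ge0$, take $n$ even.
- If $\alpha\le0\le\beta$, take a prime $n\equiv1\pmod3$. Then $\rho(n)<1/N$ and $\rho(n+2)\ge1/3$.
- If $\beta\le0\le\alpha$, take $n\equiv0\pmod3$ with $n+2$ prime. Then $\rho(n)\ge1/3$ and $\rho(n+2)<1/(N+2)$.

For $\alpha,\beta<0$, it suffices to find a negative instance with $W(n)<1/(N+2)$.

**Part 1.** Choose $\theta\in(1/4,5/16)$ with $\theta(16/5+\varepsilon)>1$. Apply Lemma 4 with $X=N^{16/5+\varepsilon}/4$. The resulting instance has $W(n)\le3X^{-\theta}<1/(N+2)$ for large $N$.

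**Part 2.** Fix $K\in(0,2/3]$ and suppose that $\kappa\le K$. Apply Hypothesis BH with $X=(1+\eta)KN$. If $\kappa=b$, take $n=q^2-2$. If $\kappa=2a$, take $n=r(r+2)$. Both are negative instances. In either case (1) gives
$$W(n)\le\frac\kappa X+\frac1n\le\frac1{(1+\eta)N}+O_K(N^{-2})<\frac1{N+2}$$
for large $N$. Moreover, $N<n\le(1+\eta)^5K^2N^2$. Choose $\eta$ with $(1+\eta)^5\le1+\varepsilon$. The two assertions follow with $K=2/3$ and $K=\kappa$.

**Part 3.** Trial division shows that $211$, $419$, $421$ and $44519=211^2-2$ are prime. We have
$$D(44519)=\frac1{44519}+\frac1{211}<0.0047619<\frac1{419}+\frac1{421}=D(419).$$
Equal negative coefficients therefore fail on $[419,44519]$, and $44519<0.254\cdot419^2$.

Next, $439$, $443$, $659$, $661$, $194479$ and $196247$ are prime. Put $n_1=439\cdot443=194477$ and $n_2=443^2-2=196247$. Then
$$\tfrac13R(n_1)+\tfrac23R(n_2)=(0.0015134\ldots,\ 0.0015066\ldots),$$
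whereas
$$R(659)=(0.0015174\ldots,\ 0.0015128\ldots).$$
For any $\alpha,\beta<0$, at least one of $n_1,n_2$ thus has a higher score than $659$. Finally, $196247<0.452\cdot659^2$. ∎

## 2.6 ReLU Classifier - Removal of the Range Condition

A single embedding does not determine primality, because $G_p$ and $G_{p^2}$ have the same embedding. Lemma 3 shows that this ambiguity disappears for twin-prime pairs. We now turn that lemma into a classifier.

Fix an integer $L\ge2$. For an input $(x,y)$, put $u_0=1$ and $v_0=1-2y$. For $j=1,\dots,L$, define
$$\begin{aligned}
u_j&=|u_{j-1}-2^{L-j}x|,\\
v_j&=|v_{j-1}-2^{L-j}y|,\\
w_j&=|u_{j-1}+v_{j-1}-2^{L-j}(x+y)|.
\end{aligned}$$
The output is
$$H_L(x,y)=-u_L-v_L-\sum_{j=1}^L(u_j+v_j-w_j).$$
This is a ReLU classifier with $6L$ units.

**Theorem 3.**

1. If $n\le2^L$ is a positive instance, then $H_L(R(n))=0$. Every other integer $n\ge2$ satisfies
$$H_L(R(n))\le-\frac1{n+2}.$$
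Thus $H_L$ separates $[2,2^L]$, and the rule $H_L\ge0$ has no false positive at any integer.
2. There is a single $1$-Lipschitz function $H_\infty$ such that $H_\infty(R(n))$ separates $[2,\infty)$.

The first part rests on the following description of the zeros of $H_L$.

**Lemma 6** (Zeros of the Classifier). For $x,y>0$, we have $H_L(x,y)\le0$. Equality holds if and only if $(x,y)=\big(\frac1m,\frac1{m+2}\big)$ for an odd integer $m$ with $0<m<2^L$.

**Proof of Lemma 6.** By the triangle inequality, $u_j+v_j-w_j\ge0$. Equality holds exactly when the arguments of the absolute values defining $u_j$ and $v_j$ do not have opposite signs. In particular, $H_L\le0$.

Suppose that $H_L=0$. Then $(u_L,v_L)=(0,0)$, and at every step there is a common sign such that
$$(u_{j-1},v_{j-1})=2^{L-j}(x,y)\pm(u_j,v_j).$$
Backward induction gives $(u_{j-1},v_{j-1})=m_j(x,y)$, with $m_j$ odd and $0<m_j<2^{L-j+1}$. For $j=1$ this reads $1=m_1x$ and $1-2y=m_1y$, as required.

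Conversely, suppose that $(u_{j-1},v_{j-1})=m_j(x,y)$, with $m_j$ odd and $0<m_j<2^{L-j+1}$. Then
$$(u_j,v_j)=|m_j-2^{L-j}|\,(x,y),\qquad w_j=u_j+v_j.$$
For $j<L$, the new multiplier is odd and lies in $(0,2^{L-j})$. For $j=L$, it is zero. Starting from $m_1=m$ gives $H_L=0$. ∎

**Proof of Theorem 3.**

**Part 1.** Let $(x,y)=R(n)$. Since $x<1$, the value $m=1$ cannot occur in Lemma 6. Lemmas 3 and 6 then show that $H_L(R(n))=0$ exactly for the positive instances $n\le2^L$.

Each $u_j$ is an integer multiple of $1/n$, and each $v_j$ is an integer multiple of $1/(n+2)$. Each term $u_j+v_j-w_j$ equals $0$ or $2\min\{u_j,v_j\}$. Thus every nonzero term in $-H_L$ is at least $1/(n+2)$.

**Part 2.** Let $-H_\infty$ be the distance to the closed set
$$\{(0,0)\}\cup\{(1/m,1/(m+2)):m=2,3,4,\dots\}.$$
By Lemma 3, $R(n)$ lies in this set exactly when $n$ is a positive instance. ∎

## 2.7 ReLU Classifier - Necessary Size

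Let $k(N)$ be the least number of units in a ReLU classifier that separates $[2,N]$.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. If a ReLU classifier with $k$ units separates $[N_1,N_2]$, then $[N_1,N_2^c]$ contains at most $2^{k+1}$ positive instances. Consequently, for all large $N$,
$$\log_2\pi_2(N^c)-1\le k(N)\le6\lceil\log_2N\rceil.$$
The function $k(N)$ is unbounded if and only if there are infinitely many twin primes. Under the Hardy–Littlewood conjecture, $k(N)\asymp\log N$.

**Proof of Theorem 4.** We first prove the counting statement and then derive its consequences.

**Part 1.** Put $c=1/(14C)$, with $C$ from Lemma 5, and let $M=N_2^c$. Let $H$ be the classifier. Assign to each input the pattern that records which of the $k$ units have a nonnegative argument. By induction on the units, the inputs with a given pattern form a convex set on which $H$ is affine.

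Suppose that $[N_1,M]$ contains more than $2^{k+1}$ positive instances. Then three of them, $p_1,p_2,p_3$, share a pattern. Hence $H$ is affine on the triangle $\mathcal T$ with vertices $R(p_i)$.

These vertices lie on the strictly concave curve $y=x/(1+2x)$, so they are not collinear. Twice the area of $\mathcal T$ is therefore a nonzero integer multiple of $1/\prod_ip_i(p_i+2)$, and is at least $(M+2)^{-6}$. Every side has length less than $1$. The centroid is consequently at distance at least $(M+2)^{-6}/3$ from each side.

Set $\delta=(M+2)^{-6}/5$. Since $M\ge3$, we have $M\le\delta^{-1}\le M^{14}$. Both coordinates of the centroid lie in $[\delta,1/3]$. Lemma 5 gives a negative instance
$$n\in[M,M^{14C}]\subseteq[N_1,N_2]$$
such that $R(n)$ is within $\sqrt2\,\delta<(M+2)^{-6}/3$ of the centroid. Thus $R(n)\in\mathcal T$, and
$$H(R(n))\ge\min_iH(R(p_i)).$$
This contradicts separation.

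**Part 2.** Taking $[N_1,N_2]=[2,N]$ gives the lower bound for $k(N)$, and Theorem 3 gives the upper bound. The lower bound tends to infinity if there are infinitely many twin primes. Under the Hardy–Littlewood conjecture it has order $\log N$.

If there are finitely many positive instances $p$, then
$$H(x,y)=-\min_p\Big(\big|x-\tfrac1p\big|+\big|y-\tfrac1{p+2}\big|\Big)$$
is a finite ReLU classifier. By Lemma 3 it separates $[2,\infty)$, so $k(N)$ is bounded. ∎

# 3 Results

**Guaranteed Ranges.** The validation range in [4] begins at the positive instance $4001$. Table 1 compares the guarantees at this starting point.

**Table 1.** Intervals on which separation is proved.

| Classifier | Result | Interval |
|---|---|---|
| Linear, $\alpha=\beta<0$ | [4, Theorem 2] | 4,001 to 1,000,498 |
| Linear, $\alpha=\beta<0$ | Theorem 1 | 4,001 to 4,002,000 |
| Logistic regression of [4], weights $-1.5002$ and $-1.8230$ | Theorem 1 | 4,001 to 4,800,000 |
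| Linear, $\beta=2\alpha<0$ | Theorem 1 | 4,001 to 7,114,667 |
| $H_{40}$, with 240 ReLU units | Theorem 3 | 2 to $2^{40}>10^{12}$ |

The last test interval in [4] ends at 1,000,850, beyond the first row. The trained logistic regression has unequal weights, so the theorems of [4] do not apply to it. Theorem 1 covers both cases.

**Threshold Transfer.** Suppose that a linear classifier with $\alpha,\beta<0$ accepts $n$ when $S(n)\ge S(p_0)$, where $p_0$ is the least positive validation instance. Every positive instance above $p_0$ is then accepted. By Theorem 1, every negative instance up to $\kappa^2p_0^2$ is rejected. For this choice of threshold, perfect classification on all the test intervals of [4] is therefore proved.

**First False Positive.** Let $F(T)$ be the least negative instance with $D(n)<T$. For every $\varepsilon>0$ and all sufficiently small $T>0$,
$$T^{-2}<F(T)\le T^{-16/5-\varepsilon}.$$
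The lower bound follows from Lemma 2, which gives $D(n)\ge1/\sqrt n$ for negative $n\ne9$, together with $D(9)>1/3$. The upper bound follows from Theorem 2(1), applied with $\alpha=\beta=-1$, $N=\lceil2/T\rceil$ and $\varepsilon/2$. Under Hypothesis BH, Theorem 2(2) gives $F(T)\sim T^{-2}$ as $T\to0$.

# 4 Discussion

Tying the classifier weights is not optimal. A prime square can occur as $n+2$ with $n$ prime. It cannot occur as $n$ with $n+2$ prime, except at $n=9$. In the first position, the critical composites are instead products of two nearby primes, whose isolated-vertex proportion is about twice as large. This asymmetry produces the ratio $1:2$ and the constant $4/9$.

The polynomial limit on the range comes from the linear classifier. Mean pooling loses no information needed to decide twin primality, and the range of $H_L$ grows exponentially with its number of units.

# 5 Limitations

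The exact optimality of the constants in Theorem 1 depends on Hypothesis BH. Unconditionally, the growth exponent of the first false positive is located only between $2$ and $16/5$. The order of $k(N)$ is determined only conditionally; any proof that it is unbounded would prove the twin prime conjecture. Theorem 3 replaces the final linear layer by explicitly chosen weights and assumes exact arithmetic. We do not claim that training finds these weights.

# 6 Future work

Any increase of the exponent $5/16$ in Lemma 4 would lower the exponent $16/5$. It would also be of interest to find the least depth of a classifier of size $(\log N)^{O(1)}$ that separates $[2,N]$.

# 7 Conclusions

The linear SiameseGIN separates $[N_1,\kappa^2N_1^2]$ for all negative coefficients, and under the Bateman–Horn conjecture this range is asymptotically best possible. With the same encoder, a ReLU classifier of logarithmic size separates every initial range. A classifier of fixed finite size does so exactly when there are only finitely many twin primes.
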